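\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\mU}{\mathsf{U}}
\newcommand{\mV}{\mathsf{V}}
\newcommand{\hG}{\hat{\mathsf{G}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Kst}{\mathcal{K}_{\mathrm{st}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Zero-Order Distributed Policy Optimization for Decentralized
Linear Quadratic Control: A Second-Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

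\begin{abstract}
This paper gives a short proof of the theorem of Li, Tang, Zhang and Li on
Zero-Order Distributed Policy Optimization (ZODPO), which guarantees that the
algorithm keeps a decentralized linear quadratic system stable while approaching
a stationary point. We control the bias, the variance and the truncation error
of the cost estimate by one summable scalar sequence, so that no concentration
inequality is needed. Stability and stationarity then follow together from one
stopped telescoping sum. The proof is self-contained and covers every parameter
choice in the original theorem. It also permits shorter trajectories and gives a
larger probability of success.
\end{abstract}

\section{Introduction}

Linear quadratic (LQ) control has become a standard test case for the theory of
reinforcement learning. For a single controller with access to the full state,
policy gradient methods driven by observed costs are known to find the optimal
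gain \cite{fazel,malik}. Networked systems are harder, since each agent sees only
part of the state, receives only its own cost, and talks only to its neighbors.

For this setting, Li, Tang, Zhang and Li \cite{ltzl} introduced ZODPO. The agents
perturb their gains at random, estimate the resulting global cost by consensus
along a trajectory, truncate the estimate, and take a zero-order gradient step.
The main theorem of \cite{ltzl} states that, with explicit probability, every
iterate is stabilizing and the average squared gradient is at most $\epsilon$
after $O(\epsilon^{-4})$ samples. Most of its proof is spent on the truncated
cost estimate, which is built from correlated and unbounded observations. Our aim
is to show that two moments of these observations are enough.

\subsection{Our contributions}

We prove \cite[Theorem~1]{ltzl} from first principles, using three observations.
First, the sequence that measures how quickly the expected stage cost reaches its
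limit also bounds the covariances of the stage costs. Second, the loss from
truncation is at most a multiple of the variance, and is therefore already as
small as the other biases. Third, leaving the safe region and failing to reach
stationarity both make the same nonnegative random variable large, and its mean
is bounded by summing the descent inequality.

The argument yields slightly more than the original statement. The factor
$n\beta_0^2$ in the required trajectory length is replaced by a constant
$\beta\le\beta_0$, and two failure probabilities that are added in \cite{ltzl}
are replaced by their maximum.

\subsection{Related work}

\begin{enumerate}[label=\alph*),leftmargin=0pt,itemindent=24pt,itemsep=3pt]
\item {\it Learning-based LQ control:} The closest work is \cite{ltzl}, and we
know of no other proof of its theorem. A later distributed method \cite{jing}
avoids consensus, and its analysis assumes that observed costs are almost surely
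bounded by a multiple of their means. Recent guarantees for centralized problems
\cite{lixie,song} obtain their rates from gradient domination, which is not
available here. The regularity facts in Lemma~\ref{lem:J} are known
\cite{fazel,bu,malik}, and we reprove them for completeness.

\item {\it Zero-order and nonconvex optimization:} The one-point estimator and
the formula for its mean are from \cite{flaxman}, and the telescoping argument
with a randomly selected output is from \cite{ghadimi}. Stopping the iterates on
leaving a sublevel set was used for LQ control in \cite{malik,ltzl}. Related
stopping arguments for general objectives appear in \cite{gensmooth}.

\item {\it Truncated estimators:} Bounding the expected excess over a threshold
by the variance goes back at least to Scarf \cite{scarf}, and is standard in the
study of gradient clipping \cite{gorbunov}. We borrow this device for the cost
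estimate of ZODPO.
\end{enumerate}

\noindent{\it Notations:} We write $\|\cdot\|$ for the Euclidean or spectral
norm, $\|\cdot\|_F$ for the Frobenius norm, $\one$ for the all-ones vector, and
$y_+=\max\{y,0\}$. A sans-serif letter such as $\mK$ stacks the entries of
matrices $K_1,\dots,K_N$, so that $\|\mK\|^2=\sum_i\|K_i\|_F^2$. Numbered
references to \cite{ltzl} follow its arXiv version.

\section{Problem Formulation}

The setting is that of \cite{ltzl}. The state $x(t)\in\R^n$ evolves by
\[
x(t+1)=Ax(t)+Bu(t)+w(t),
\]
where the $w(t)$ are i.i.d.\ $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$. The
input is divided among $N$ agents. Agent $i$ sees a subvector
$x_{\mathcal I_i}(t)$, applies $u_i(t)=K_ix_{\mathcal I_i}(t)$, and receives the
cost $c_i(t)=x(t)^\top Q_ix(t)+u(t)^\top R_iu(t)$. The gains form a vector
$\mK\in\R^{n_K}$, and $u(t)=\mathcal M(\mK)x(t)$, where $\mathcal M$ is linear
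and $\|\mathcal M(\mK)\|_F=\|\mK\|$. The agents communicate through a nonnegative
doubly stochastic matrix $W$ with $\rho_W:=\|W-\one\one^\top/N\|<1$.

Let $A_\mK=A+B\mathcal M(\mK)$, and let $\Kst$ be the set of stabilizing
controllers, that is, those for which $A_\mK$ has spectral radius less than one.

\begin{assumption}
All $Q_i$ and $R_i$ are positive semidefinite, the averages
$Q=\frac1N\sum_iQ_i$ and $R=\frac1N\sum_iR_i$ are positive definite, and a
controller $\mK_0\in\Kst$ is given.
\end{assumption}

The average stage cost is $\bar c(t):=\frac1N\sum_ic_i(t)=x(t)^\top Q_\mK x(t)$,
where $Q_\mK=Q+\mathcal M(\mK)^\top R\mathcal M(\mK)$. For $\mK\in\Kst$, the
objective is
\[
J(\mK):=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E\,\bar c(t)=\tr(Q_\mK\Sigma_\mK),
\qquad
\Sigma_\mK:=\sum_{k\ge0}A_\mK^k\Sigma_w(A_\mK^k)^\top .
\]
We abbreviate $J_0=J(\mK_0)>0$.

\section{Review: The ZODPO Algorithm}

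The parameters are $r,\eta,\bar J>0$ and positive integers $T_S,T_J,T_G$.
Starting from $\mK(1)=\mK_0$, iteration $s=1,\dots,T_G$ performs the following
steps with fresh, independent randomness.

\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item {\it Step 1.} Agent $i$ draws a standard Gaussian matrix $V_i$ of the same
size as $K_i$ and sets $q_i(0)=\|V_i\|_F^2$. After the consensus rounds
$q(t)=Wq(t-1)$, $1\le t\le T_S$, it sets $D_i=V_i/\sqrt{Nq_i(T_S)}$.

\item {\it Step 2.} The system is run from $x(0)=0$ under the controller
$\mK(s)+r\mD$. Starting from $\mu(0)=0$, the agents compute
\begin{equation}\label{eq:mu}
\mu_i(t)=\frac{t-1}{t}\,[W\mu(t-1)]_i+\frac1t\,c_i(t),\qquad 1\le t\le T_J .
\end{equation}

\item {\it Step 3.} Agent $i$ forms $\hat J_i=\min\{\mu_i(T_J),\bar J\}$ and
$\hat G_i=(n_K/r)\hat J_iD_i$.

\item {\it Step 4.} The controller is updated to $\mK(s+1)=\mK(s)-\eta\hG$.
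\end{itemize}

\section{Theoretical Analysis}

We first introduce the constants, and then state and discuss the theorem. Let
\[
\Q^0=\{\mK\in\Kst:J(\mK)\le10J_0\},\qquad
\Q^1=\{\mK\in\Kst:J(\mK)\le20J_0\},
\]
and define
\begin{equation}\label{eq:beta}
a_k(\mK):=\tr\big(Q_\mK A_\mK^k\Sigma_\mK(A_\mK^k)^\top\big),
\qquad
\beta:=\sup_{\mK\in\Q^1}\frac1{J(\mK)}\sum_{k\ge0}a_k(\mK).
\end{equation}

\begin{lemma}[Properties of $J$]\label{lem:J}
The function $J$ is smooth on the open set $\Kst$, and $\Q^0,\Q^1$ are compact.
There are $\xi_0,\phi_0>0$ such that, whenever $\mK\in\Q^0$ and
$\|\mK'-\mK\|\le\xi_0$,
\begin{equation}\label{eq:smooth}
\mK'\in\Q^1\qquad\text{and}\qquad
\|\nabla J(\mK')-\nabla J(\mK)\|\le\phi_0\|\mK'-\mK\|.
\end{equation}
Moreover, $1\le\beta\le20J_0/(\lambda_{\min}(Q)\lambda_{\min}(\Sigma_w))$.
\end{lemma}

The proof is in Appendix~\ref{app:J}. Fix any $\xi_0,\phi_0$ satisfying
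\eqref{eq:smooth}, let $\kappa_0>0$ bound $\|\nabla J\|$ on $\Q^1$, and put
\[
\epsilon_0:=\min\Big\{\big(\tfrac{112}{3}\phi_0\xi_0\big)^2,\
\big(800\phi_0J_0/\kappa_0\big)^2,\ 2800\,\phi_0J_0n_K\Big\}.
\]

\begin{theorem}[Main result]\label{thm:main}
Let $0<\epsilon\le\epsilon_0$ and $c>0$, and suppose\footnote{If $\rho_W=0$,
any $T_S\ge1$ is allowed.}
\begin{gather*}
r\le\frac{\sqrt\epsilon}{40\phi_0},\qquad \bar J\ge50J_0,\qquad
\eta\le\min\left\{\frac{14\xi_0r}{15\bar Jn_K},\
\frac{3\epsilon r^2}{320\phi_0(40J_0)^2n_K^2}\right\},\\
T_J\ge10^3J_0\frac{n_K}{r\sqrt\epsilon}\max\left\{\beta,\frac N{1-\rho_W}\right\},
\qquad
T_S\ge\frac{\log\frac{8N^2}{\phi_0\eta}}{-2\log\rho_W},\qquad
T_G=c\cdot\frac{40J_0}{\eta\epsilon}.
\end{gather*}
Let $\hat\mK$ be drawn uniformly from $\{\mK(s)\}_{s=1}^{T_G}$.
\begin{enumerate}[leftmargin=15pt]
\item With probability at least $0.9-0.05c$, the controllers
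$\mK(1),\dots,\mK(T_G)$ are all stabilizing.
\item For each of the two bounds
\begin{equation}\label{eq:goal}
\frac1{T_G}\sum_{s=1}^{T_G}\|\nabla J(\mK(s))\|^2\le\epsilon,
\qquad\qquad
\|\nabla J(\hat\mK)\|^2\le\epsilon,
\end{equation}
the probability that these controllers are all stabilizing and the bound holds
is at least
\[
1-\max\{0.1+0.05c,\ 0.025+0.05c^{-1}\}\ \ge\ 0.875-0.05(c+c^{-1}).
\]
\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:proof}. Two comments relate the statement to
the original one.

\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item {\bf Recovering the original theorem.} Theorem~1 of \cite{ltzl} assumes
that $\epsilon$ is sufficiently small and $\frac1{16}\le c\le16$. It has
$n\beta_0^2$ in place of $\beta$, for some constant $\beta_0$ determined by
$A,B,\Sigma_w,\mK_0,Q_i,R_i$, and it gives the probability
$0.875-0.05(c+c^{-1})$ in Statement~2. Its other conditions are identical. As
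$\beta\ge1$, it follows from Theorem~\ref{thm:main} on taking $\beta_0=\beta$.
The particular $\beta_0$ constructed in \cite{ltzl} is also covered, because it
is at least $\beta$ (Remark~\ref{rem:beta}).

\item {\bf Sample complexity.} Taking equality in the conditions, up to
rounding, and treating $c,J_0,\phi_0,\xi_0$ as constants gives
\[
T_GT_J=O\left(\frac{n_K^3}{\epsilon^4}
\max\left\{\beta,\frac N{1-\rho_W}\right\}\right).
\]
The explicit factor $n$ has disappeared, although the constants may still depend
on the state dimension.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section.

\medskip
\noindent{\it Notations.} All errors will be measured by the single number
\[
\delta:=\frac{r\sqrt\epsilon}{10^3J_0n_K}.
\]
The conditions $r\le\sqrt\epsilon/(40\phi_0)$ and $\epsilon\le\epsilon_0$ give
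\begin{equation}\label{eq:small}
\delta\le\tfrac1{14},\qquad r\le\tfrac{14}{15}\xi_0,\qquad \kappa_0r\le20J_0 .
\end{equation}
The conditions on $T_J$, $T_S$ and $\eta$ give
\begin{equation}\label{eq:delta}
\frac\beta{T_J}\le\delta,\qquad
\frac N{(1-\rho_W)T_J}\le\delta,\qquad
N\rho_W^{T_S}\le\sqrt{\frac{\phi_0\eta}8}\le\delta,
\end{equation}
where the last step uses $3/(8\cdot320\cdot40^2)<10^{-6}$.

\medskip
\noindent{\it Proof Outline.} There are four parts.
\begin{enumerate}[label=(\alph*),leftmargin=20pt,itemsep=0pt,topsep=2pt]
\item The perturbation is uniform on the sphere up to blockwise factors
$1\pm\delta$.
\item The truncated cost estimate has relative bias $O(\delta)$ and a bounded
second moment.
\item Hence each iteration is a descent step in expectation, up to a small error.
\item Summing these steps until the iterates leave $\Q^0$ proves both statements.
\end{enumerate}

\begin{remark}
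Parts (a) and (c) are compressed forms of the corresponding steps of
\cite{ltzl}. The main change is in (b). There, the cost estimate is expressed
through quadratic forms in an $nT_J$-dimensional Gaussian vector. Their norms are
bounded using a decay estimate for matrix powers, perturbation theory for
Lyapunov equations, and an $\mathcal H_\infty$ bound for a Toeplitz matrix. The
truncation error is then found by integrating a concentration inequality
\cite[Appendices A, C, D]{ltzl}. We replace all of this by \eqref{eq:cov} and
\eqref{eq:trunc} below. In (d), one inequality takes the place of a
supermartingale maximal inequality and a separate recursion for the gradients.
\end{remark}

\subsection{Bounding the Sampling Error}

Both consensus procedures are handled by one inequality. Let $v\in\R^N$ have
nonnegative entries with mean $\bar v$, and let $k\ge0$. Since
$W^kv-\bar v\one=(W-\one\one^\top/N)^k(v-\bar v\one)$ and
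$\|v-\bar v\one\|\le\|v\|\le N\bar v$, we have, with the convention $0^0=1$,
\begin{equation}\label{eq:cons}
\big|[W^kv]_i-\bar v\big|\le N\rho_W^k\,\bar v .
\end{equation}
In Step~1, the vector $\mU:=\mV/\|\mV\|$ is uniform on the unit sphere, by
rotational invariance. We have $D_i=\theta_iU_i$ with
$\theta_i:=\|\mV\|/\sqrt{Nq_i(T_S)}$. Applying \eqref{eq:cons} to $v=q(0)$ and
using \eqref{eq:delta} gives $|\theta_i^{-2}-1|\le\delta$. Since
$\delta\le\frac1{14}$, it follows that
\begin{equation}\label{eq:theta}
|\theta_i-1|\le\delta,\qquad \|\mD-\mU\|\le\delta,\qquad
\|\mD\|\le\tfrac{15}{14}.
\end{equation}

\subsection{Bounding the Cost Estimation Error}

\begin{lemma}[Moments of the truncated estimate]\label{lem:cost}
If Step~2 is run under a fixed controller $\mK\in\Q^1$, then for every $i$,
\[
\big|\E\hat J_i-J(\mK)\big|\le\tfrac83\,\delta J(\mK),
\qquad
\E\hat J_i^2\le3(1+\delta)^2J(\mK)^2 .
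\]
\end{lemma}

\begin{proof}
Write $T=T_J$, $J=J(\mK)$ and $a_k=a_k(\mK)$, and let
$S=\frac1T\sum_{t=1}^T\bar c(t)$. By \eqref{eq:beta} and \eqref{eq:delta},
$\frac1T\sum_{k\ge0}a_k\le\delta J$.

\smallskip
\noindent{\it (a) Averaging in time.} The state $x(t)$ is centered Gaussian with
covariance $\Sigma_\mK-A_\mK^t\Sigma_\mK(A_\mK^t)^\top\preceq\Sigma_\mK$. Hence
\[
\E\,\bar c(t)=J-a_t\le J,\qquad
\E\|Q_\mK^{1/2}A_\mK^kx(t)\|^2\le a_k .
\]
A centered Gaussian vector $y$ whose covariance has eigenvalues $\lambda_j$
satisfies $\Var\|y\|^2=2\sum_j\lambda_j^2\le2(\E\|y\|^2)^2$. Also,
$x(t+k)-A_\mK^kx(t)$ is centered and independent of $x(t)$, so
$\E[\bar c(t+k)\mid x(t)]$ equals $\|Q_\mK^{1/2}A_\mK^kx(t)\|^2$ plus a constant.
By Cauchy--Schwarz, for $k\ge0$,
\begin{equation}\label{eq:cov}
\Cov\big(\bar c(t),\bar c(t+k)\big)
=\Cov\big(\|Q_\mK^{1/2}x(t)\|^2,\ \|Q_\mK^{1/2}A_\mK^kx(t)\|^2\big)\le2Ja_k .
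\end{equation}
Summing the means and the covariances yields
\[
0\le J-\E S\le\delta J,\qquad
\Var S\le\frac2T\sum_{k\ge0}2Ja_k\le4\delta J^2 .
\]

\noindent{\it (b) Truncation.} For real $y$ and $b>0$ we have
$(y-b)_+\le y^2/(4b)$, because $(y-2b)^2\ge0$. Take $y=S-\E S$ and
$b=\bar J-\E S$. Since $\bar J\ge50J_0\ge\frac52J$, we have $b\ge\frac32J$, and
so
\begin{equation}\label{eq:trunc}
\E(S-\bar J)_+\le\frac{\Var S}{6J}\le\tfrac23\,\delta J .
\end{equation}

\noindent{\it (c) Averaging over agents.} Multiplying \eqref{eq:mu} by $t$ and
iterating gives $\mu_i(T)=\frac1T\sum_{t=1}^T\sum_j[W^{T-t}]_{ij}c_j(t)\ge0$.
By \eqref{eq:cons},
\[
|\mu_i(T)-S|\le\Delta:=\frac NT\sum_{t=1}^T\rho_W^{T-t}\,\bar c(t).
\]
The weights in $\Delta$ sum to at most $\delta$ by \eqref{eq:delta}, so
$\E\Delta\le\delta J$. As $\min\{\cdot,\bar J\}$ is $1$-Lipschitz,
$|\hat J_i-S|\le\Delta+(S-\bar J)_+$. Therefore
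$|\E\hat J_i-J|\le(1+\frac23+1)\delta J$, which is the first claim.

Finally, $0\le\hat J_i\le S+\Delta$, and $S+\Delta$ is a combination of the
$\bar c(t)$ with nonnegative weights of total at most $1+\delta$. Since
$\E\,\bar c(t)^2\le J^2+2J^2$, Minkowski's inequality gives the second claim.
\end{proof}

\subsection{Analysis of One Iteration}

\begin{lemma}[Expected descent]\label{lem:step}
Run one iteration from a fixed $\mK\in\Q^0$, and let $\mK^+=\mK-\eta\hG$. Then
$\mK^+\in\Q^1$ almost surely, and
\[
\E J(\mK^+)\le J(\mK)-\frac\eta2\|\nabla J(\mK)\|^2+\frac{\eta\epsilon}{80}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:small}, \eqref{eq:theta} and the first condition on $\eta$,
\[
r\le\xi_0,\qquad \|r\mD\|\le\xi_0,\qquad
\|\eta\hG\|\le\eta\frac{n_K}r\bar J\|\mD\|\le\xi_0 .
\]
So $\mK+r\mU$, $\mK+r\mD$ and $\mK^+$ lie in the ball of radius $\xi_0$ about
$\mK$, and this ball is contained in $\Q^1$.

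Write $\hat G_i=(n_K/r)Y_iU_i$ with $Y_i=\theta_i\hat J_i$. Conditioning on $\mV$
fixes $\mU$, $\mD$, $\theta_i$ and $J':=J(\mK+r\mD)\le20J_0$.
Lemma~\ref{lem:cost}, together with \eqref{eq:small} and \eqref{eq:theta}, gives
\begin{align*}
\big|\E[Y_i\mid\mV]-J(\mK+r\mU)\big|
&\le\theta_i\big|\E[\hat J_i\mid\mV]-J'\big|+|\theta_i-1|J'
+\kappa_0r\|\mD-\mU\|\\
&\le\big(\tfrac{15}{14}\cdot\tfrac83+1+1\big)\,20J_0\delta\le100J_0\delta,\\
\E[Y_i^2\mid\mV]&\le3\big(\tfrac{15}{14}\big)^4(20J_0)^2\le(40J_0)^2 .
\end{align*}
Since $\sum_i\|U_i\|_F^2=1$, it follows that
\[
\Big\|\E\hG-\frac{n_K}r\E[J(\mK+r\mU)\mU]\Big\|
\le\frac{100J_0n_K\delta}r=\frac{\sqrt\epsilon}{10},
\qquad
\E\|\hG\|^2\le\Big(\frac{40J_0n_K}r\Big)^2 .
\]
By the divergence theorem, $\frac{n_K}r\E[J(\mK+r\mU)\mU]$ is the average of
$\nabla J$ over the ball of radius $r$ about $\mK$. By \eqref{eq:smooth}, this
average is within $\phi_0r\le\sqrt\epsilon/40$ of $g:=\nabla J(\mK)$. Thus
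$\|\E\hG-g\|\le\sqrt\epsilon/8$. The second condition on $\eta$ gives
$\phi_0\eta\,\E\|\hG\|^2\le3\epsilon/320$.

Now integrate \eqref{eq:smooth} along the segment from $\mK$ to $\mK^+$, and use
$-2\langle g,h\rangle\le-\|g\|^2+\|h-g\|^2$ with $h=\E\hG$:
\[
\E J(\mK^+)\le J(\mK)-\eta\langle g,\E\hG\rangle+\frac{\phi_0\eta^2}2\E\|\hG\|^2
\le J(\mK)-\frac\eta2\|g\|^2
+\frac\eta2\Big(\frac\epsilon{64}+\frac{3\epsilon}{320}\Big).
\]
The last term equals $\eta\epsilon/80$.
\end{proof}

\subsection{Proving Stability and the Performance Bounds}

Let $\tau$ be the first $s\le T_G$ with $\mK(s)\notin\Q^0$, and let $\tau=T_G+1$
if there is none. By Lemma~\ref{lem:step}, $\mK(s)\in\Q^1$ for all $s\le\tau$.
For $s\le T_G$, the event $\{s<\tau\}$ is determined by the iterations before the
$s$th, and on this event Lemma~\ref{lem:step} applies conditionally on those
iterations. Multiply its inequality by the indicator of $\{s<\tau\}$, take
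expectations, and sum over $s=1,\dots,T_G$. The costs telescope, leaving
\begin{equation}\label{eq:master}
\E\Big[J(\mK(\tau))+\frac\eta2\sum_{s<\tau}\|\nabla J(\mK(s))\|^2\Big]
\le J_0+\frac{\eta\epsilon T_G}{80}=\Big(1+\frac c2\Big)J_0 .
\end{equation}
If $\tau\le T_G$, then $J(\mK(\tau))>10J_0$. Markov's inequality therefore gives
$\Pb(\tau\le T_G)\le0.1+0.05c$, which proves Statement~1.

For Statement~2, write $\hat\mK=\mK(\hat s)$, where $\hat s$ is uniform on
$\{1,\dots,T_G\}$ and independent of the run. Put $\gamma_s=\|\nabla J(\mK(s))\|^2$
for $s<\tau$ and $\gamma_s=0$ otherwise. Let $\Gamma$ be either
$\frac1{T_G}\sum_{s=1}^{T_G}\gamma_s$ or $\gamma_{\hat s}$. The two choices have
the same mean, and when $\tau>T_G$ they are the two left-hand sides of
\eqref{eq:goal}. Since $\eta T_G/2=20cJ_0/\epsilon$, inequality \eqref{eq:master}
says that
\[
X:=J(\mK(\tau))+20cJ_0\,\Gamma/\epsilon\ \ge0
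\qquad\text{satisfies}\qquad \E X\le(1+c/2)J_0 .
\]
If $\tau\le T_G$ or $\Gamma>\epsilon$, then $X>\min\{10,20c\}J_0$. By Markov's
inequality,
\[
\Pb(\tau\le T_G\text{ or }\Gamma>\epsilon)
\le\frac{1+c/2}{\min\{10,20c\}}
=\max\{0.1+0.05c,\ 0.025+0.05c^{-1}\}.
\]
This proves Statement~2. \qed

\section{Conclusions and Future Work}

This paper has derived the guarantees of ZODPO from the means and covariances of
the stage costs and a single stopped sum. The failure probabilities obtained in
this way are constants. It would be interesting to know whether the sharper
confinement techniques of \cite{lixie} can give a logarithmic dependence on the
confidence level in the decentralized setting.

\appendix

\section{Proof of Lemma~\ref{lem:J}}\label{app:J}

\noindent{\it (a) Smoothness.} The set $\Kst$ is open because the spectral radius
is continuous. On it, $\Sigma_\mK$ is the unique solution of the linear equation
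$\Sigma=A_\mK\Sigma A_\mK^\top+\Sigma_w$. By Cramer's rule, $J$ is a rational
function with no pole in $\Kst$, and so it is smooth.

\smallskip
\noindent{\it (b) Compactness.} The definition of $Q_\mK$ and the inequality
$\Sigma_\mK\succeq\Sigma_w$ give
\begin{equation}\label{eq:coercive}
J(\mK)\ge\lambda_{\min}(Q)\tr\Sigma_\mK,\qquad
J(\mK)\ge\lambda_{\min}(R)\lambda_{\min}(\Sigma_w)\|\mK\|^2 .
\end{equation}
Along any sequence in a sublevel set, the pairs $(\mK,\Sigma_\mK)$ are therefore
bounded. A subsequence converges to some $(\mK_*,\Sigma)$ with $\Sigma\succeq0$
and $\Sigma=A_{\mK_*}\Sigma A_{\mK_*}^\top+\Sigma_w$. Iterating this equation
gives $\sum_kA_{\mK_*}^k\Sigma_w(A_{\mK_*}^k)^\top\preceq\Sigma$, which forces
$A_{\mK_*}^k\to0$. Thus $\mK_*\in\Kst$, and by continuity $\mK_*$ lies in the
sublevel set.

\smallskip
\noindent{\it (c) The constants.} The compact set $\Q^0$ lies in the open set
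$\{\mK\in\Kst:J(\mK)<20J_0\}$, and hence so does its closed
$\xi_0$-neighborhood for some $\xi_0>0$. Any positive bound $\phi_0$ for
$\|\nabla^2J\|$ on $\Q^1$ then gives \eqref{eq:smooth}.

Let $\bar\beta=20J_0/(\lambda_{\min}(Q)\lambda_{\min}(\Sigma_w))$. For
$\mK\in\Q^1$, \eqref{eq:coercive} gives $\Sigma_\mK\preceq\bar\beta\Sigma_w$, so
\[
J(\mK)=a_0(\mK)\le\sum_{k\ge0}a_k(\mK)
\le\bar\beta\sum_{k\ge0}\tr\big(Q_\mK A_\mK^k\Sigma_w(A_\mK^k)^\top\big)
=\bar\beta J(\mK).
\]
Hence $1\le\beta\le\bar\beta$. \qed

\begin{remark}\label{rem:beta}
The following comparison is not used in the proof. Let
$\hat A_\mK=\Sigma_\mK^{-1/2}A_\mK\Sigma_\mK^{1/2}$, and let $\tilde\rho_\mK$ be
the midpoint of $1$ and the spectral radius of $A_\mK$. The constant in
\cite[Appendix~C]{ltzl} is
$\beta_0=\sup_{\mK\in\Q^1}\varphi(\mK)^2/(1-\tilde\rho_\mK)^2$, where $\varphi$
is a function satisfying $\|\hat A_\mK^k\|\le\varphi(\mK)\tilde\rho_\mK^{\,k}$ for
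all $k\ge0$. Since
\[
a_k(\mK)=\big\|Q_\mK^{1/2}\Sigma_\mK^{1/2}\hat A_\mK^k\big\|_F^2
\le J(\mK)\,\varphi(\mK)^2\tilde\rho_\mK^{\,2k},
\]
summing over $k$ gives $1\le\beta\le\beta_0\le n\beta_0^2$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ltzl}
Y.~Li, Y.~Tang, R.~Zhang, and N.~Li, ``Distributed reinforcement learning for
decentralized linear quadratic control: A derivative-free policy optimization
approach,'' \emph{IEEE Transactions on Automatic Control}, pp.~6429--6444, 2022.
arXiv:1912.09135.

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{International
Conference on Machine Learning}, 2018.

\bibitem{malik}
D.~Malik, A.~Pananjady, K.~Bhatia, K.~Khamaru, P.~L. Bartlett, and M.~J.
Wainwright, ``Derivative-free methods for policy optimization: Guarantees for
linear quadratic systems,'' \emph{Journal of Machine Learning Research}, vol.~21,
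2020.

\bibitem{jing}
G.~Jing, H.~Bai, J.~George, A.~Chakrabortty, and P.~K. Sharma, ``Asynchronous
distributed reinforcement learning for LQR control via zeroth-order block
coordinate descent,'' arXiv:2107.12416, 2021.

\bibitem{lixie}
Y.~Li and C.~Xie, ``(Cheap) stochastic policy gradient converges with high
probability for linear quadratic regulator,'' arXiv:2609.19712, 2026.

\bibitem{song}
B.~Song, S.~Weissmann, M.~Staudigl, and A.~Iannelli, ``Biased stochastic gradient
descent under local geometry, with application to data-driven LQR,''
arXiv:2602.18933, 2026.

\bibitem{bu}
J.~Bu, A.~Mesbahi, M.~Fazel, and M.~Mesbahi, ``LQR through the lens of first
order methods: Discrete-time case,'' arXiv:1907.08921, 2019.

\bibitem{flaxman}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in
the bandit setting: Gradient descent without a gradient,'' in \emph{ACM--SIAM
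Symposium on Discrete Algorithms}, 2005.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex
stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~23, 2013.

\bibitem{gensmooth}
H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, and A.~Jadbabaie, ``Convex and non-convex
optimization under generalized smoothness,'' arXiv:2306.01264, 2023.

\bibitem{scarf}
H.~Scarf, ``A min-max solution of an inventory problem,'' in \emph{Studies in the
Mathematical Theory of Inventory and Production}, Stanford University Press,
1958.

\bibitem{gorbunov}
E.~Gorbunov, M.~Danilova, and A.~Gasnikov, ``Stochastic optimization with
heavy-tailed noise via accelerated gradient clipping,'' in \emph{Advances in
Neural Information Processing Systems}, 2020.

\end{thebibliography}
\end{document}
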